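# THE QUANTIZED PRICE OF NOISE: PLANNING IN NEAR-DETERMINISTIC POMDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deterministic finite-state model can be recovered from one slightly corrupted trajectory. We determine how much long-run reward an agent must give up when it then acts in the corrupted world. Fix a strongly connected deterministic POMDP with pairwise distinguishable states, a known reward on its hidden states that the agent does not observe, and any set of faults occurring at rate $\Theta(\epsilon)$. We prove that as $\epsilon\to0$, the optimal average reward either stays within $O(\epsilon)$ of its noiseless value or falls by $\Theta(\epsilon^{k/(k+1)})$ for a positive *integer* $k$. The possible exponents below one are exactly $1/2,\,2/3,\,3/4,\dots$, and no logarithmic factors appear. The integer is computable, and a schedule of nested loops attains the rate. Constants depend on the model. When a fault may lead to any state, $k$ is the length of the longest chain of routines in which each makes the previous one safe to run. In that case a finite $k$ is smaller than the number of states, and deciding whether the loss is $O(\epsilon)$ is PSPACE-complete.

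## 1 INTRODUCTION

One reason to identify the hidden states of an environment is that a reward can then be placed on those states, and later replaced, without learning again (Shaw et al., 2026). Anonymous (2027) shows that identification from a single trajectory is possible for deterministic machines whose transitions and observations are rarely corrupted. That paper ends by asking how to plan with the recovered machine while the corruptions continue.

If states were visible, the answer would be short. The agent would follow the best cycle and return to it after each fault, losing $O(\epsilon)$ per step. With hidden states, a fault can leave the observations unchanged while the reward drains away. The agent must interrupt its work to check, and checking every $\epsilon^{-1/2}$ steps loses order $\sqrt\epsilon$. Sometimes, however, a check is free unless a second hidden fault has occurred, which calls for a rarer check of its own. Faults can also accumulate, mask one another, or undo one another. The optimal average reward of a general POMDP cannot even be approximated algorithmically (Madani et al., 2003), so it is not evident that the loss follows any law.

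Our first contribution is such a law. It holds for every strongly connected deterministic machine with distinguishable states, every reward, and every pattern of faults of rate $\Theta(\epsilon)$. The loss is $\Theta(\epsilon^{k/(k+1)})$ for a computable integer $k$, or else $O(\epsilon)$. The lower bound covers all history-dependent policies, even those that know the corrupted model exactly. The proof finds nested loops inside an arbitrary plan, bounds their lengths by a linear program, and uses a rounding function from integer programming to show that the best such program has an integer value.

Our second contribution concerns an agent that knows only the deterministic machine and the noise level. Here we give a combinatorial formula for $k$, show that every value occurs, and settle the complexity of deciding whether the loss is linear.

## 2 PROBLEM SETTING: PLANNING UNDER CORRUPTION

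A deterministic POMDP $M$ has $r$ states $\mathcal S$, $n$ actions and $m$ observations. Action $a$ in state $s$ emits $\lambda(s,a)$ and leads to $f(s,a)$. Throughout, we make the two assumptions of Anonymous (2027, Theorem 3):

- every state is reachable from every other state;
- any two states emit different observations under some action sequence.

A separating sequence can then be taken to have length at most $r-1$ (Moore, 1956).

The reward $R(s,a)\in[0,1]$ is known as a function, but the agent sees only its observations. Let $g_0$ be the largest mean reward of a cycle of $M$. This is the optimal average reward without noise.

A *fault* is a tuple $(s,a,o,s')$ with $(o,s')\ne(\lambda(s,a),f(s,a))$. It is a *transition fault* if $o=\lambda(s,a)$.

**Definition 1 (Corruptions with a given fault set).** *Fix a set $F$ of faults and a constant $\beta\ge1$. A POMDP with kernel $P(o,s'\mid s,a)$ on the alphabets of $M$ is an $(F,\epsilon)$-corruption if each fault in $F$ has probability at most $\beta\epsilon$, and each other fault has probability at most $\beta\epsilon^2$. It is* full *if each fault in $F$ has probability at least $\epsilon/\beta$.*

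Any twice continuously differentiable family $P_\epsilon$ with $P_0=M$ consists of full corruptions for small $\epsilon$ and some $\beta$: take $F$ to be the faults with positive derivative at zero. This includes the three noise models in the experiments of Anonymous (2027). We write $\bar\epsilon=\beta rm\epsilon$, which bounds the total fault probability in one step.

A policy may be randomized and may depend on all past actions and observations. Its *lower* and *upper gains* are the lim inf and lim sup of its expected average reward. Asymptotic notation refers to $\epsilon\to0$ with $M,R,F,\beta$ fixed.

## 3 THE PRICE OF NOISE

**A running example.** The machine *Workshop$_k$* has a sound state $0$ and defects $1,\dots,k$. For $1\le j\le k$, action $a_j$ sends defects $1,\dots,j-1$ to $0$ and fixes all other states. It emits a blank and earns $1$, except in state $j$, where it earns $0$. One more action, `inspect`, earns $0$, emits the state, and adds one to it modulo $k+1$. Faults may lead to any state.

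For $k=2$, suppose the agent mostly plays $a_1$, plays $a_2$ every $\tau$ steps, and inspects every $T$ steps. Defect 1 costs about $\epsilon\tau$ per step. Defect 2 is present with probability about $\epsilon T$, but matters only once in $\tau$ steps. The loss is of order
$$\epsilon\tau+\epsilon T/\tau+1/T,$$
which is $\epsilon^{2/3}$ at $\tau=\epsilon^{-1/3}$ and $T=\epsilon^{-2/3}$. Our main result says that these examples already exhibit every possible rate worse than linear.

**Theorem 1 (Quantized loss).** *Let $M$ be strongly connected with pairwise distinguishable states, and fix $R$, $F$ and $\beta$. There is $k\in\{1,2,\dots\}\cup\{\infty\}$, depending only on $(M,R,F)$ and computable when $R$ is rational, and there are constants $C,\gamma>0$, such that the following hold for all small $\epsilon$. Read $k/(k+1)$ as $1$ when $k=\infty$.*

*(a) A single deterministic policy has lower gain at least $g_0-C\epsilon^{k/(k+1)}$ in every $(F,\epsilon)$-corruption, from every initial state.*

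*(b) In every full $(F,\epsilon)$-corruption and from every initial state, every policy has upper gain at most $g_0-\gamma\epsilon^{k/(k+1)}$ if $k<\infty$, and at most $g_0+C\epsilon$ if $k=\infty$.*

All proofs are in the appendices. The rest of this section describes the policy and the origin of the integer.

### 3.1 From Policies to Schedules

Let $v(s)$ be the largest sum of $R-g_0$ along a finite, possibly empty, path from $s$. Removing a cycle cannot lower this sum, so $0\le v\le r$. Define the *cost*
$$c(s,a)=g_0-R(s,a)+v(s)-v(f(s,a))\ \ge 0 .$$
A closed walk has mean reward $g_0$ exactly when all its edges have cost zero. A *schedule* is a nonempty path $w=(s_1,a_1)\cdots(s_T,a_T)$ of zero-cost edges.

While the agent follows a schedule, the true state $x$ may differ from the intended one. We track it until the first unexpected observation, using an extra state $\bot$ to record a payment. On the edge $(s,a)$, a *run* may make one of the following moves:

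- a *quiet move*: $x\to f(x,a)$ if $\lambda(x,a)=\lambda(s,a)$, or $\bot\to\bot$;
- a *fault event*: $x\to x'$ if $(x,a,\lambda(s,a),x')\in F$;
- a *payment event*: $x\to\bot$ if $c(x,a)>0$.

**Definition 2 (Exposure).** *Positions $t_0<\dots<t_d$ of $w$ form a* harmful tuple *if some run from $s_1$ to $\bot$ has its events exactly at those positions. Let $H_d(w)$ count these tuples, and set*
$$\Phi_\epsilon(w)=\sum_{d\ge1}\epsilon^dH_d(w),\qquad T(\epsilon)=\max\{|w|:\ |w|\le1/\epsilon,\ \Phi_\epsilon(w)\le1\}.$$

A harmful tuple consists of $d$ unnoticed faults followed by a payment. There is none with $d=0$, since the schedule itself is free. Appendix A shows that the loss is governed by $1/T(\epsilon)$, and that Algorithm 1 attains it.

> **Algorithm 1** Follow a Schedule
>
> **Require:** machine $M$; schedule $w$ starting at $s_1$. Repeat the following round forever.
>
> 1. Set $U\leftarrow\mathcal S$. While $|U|\ge2$, execute a shortest sequence separating two states of $U$, and replace $U$ by the successors of those members that agree with the observations.
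> 2. If $U=\{s\}$, execute a shortest path from $s$ to $s_1$.
> 3. Execute the actions of $w$, stopping at the first unexpected observation.

Step 1 is the classical homing experiment. Steps 1 and 2 take at most $r(r-1)$ actions together.

### 3.2 Nested Loops and Rounding

Consider a schedule of $D$ nested loops, in which a level-$l$ block has length about $\rho^{y_l}$. The whole schedule has length about $\rho^N$, and the scale $\rho$ is chosen so that $\epsilon\approx\rho^{-(N+1)}$. Suppose that events at levels $i_0,\dots,i_d$ are harmful when consecutive events first share a block at levels $l_1,\dots,l_d$. There are about $\rho^{N+\sum y_{l_a}-\sum y_{i_a}}$ such tuples. Their contribution to the exposure is bounded when
$$d+\sum_{a=0}^{d}y_{i_a}+\sum_{a=1}^{d}(N-y_{l_a})\ \ge\ N. \tag{1}$$

The number $k$ is the largest $N$ that these inequalities allow for any nesting. The left side of (1) is a sum of an integer and terms of the forms $y$ and $N-y$. A suitable subadditive function preserves this structure while rounding $N$ up. Hence schedules that beat one integer rate by any unbounded factor can be rebuilt to achieve the next.

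## 4 PLANNING WHEN THE NOISE IS UNKNOWN

The algorithm CfactSP of Anonymous (2027) returns $M$ but not the corruption. In its noise model, each transition row and each observation row may move by $\epsilon$ in total variation. These are $(F,\epsilon)$-corruptions, where $F$ consists of the faults that alter only the successor or only the observation. Spreading the noise uniformly makes the corruption full. Theorem 1 therefore determines the minimax loss in that model, and there $k$ has a direct description.

**Definition 3 (Routines and chains).** *A* routine *at $s$ is a nonempty action sequence $z$ that takes $s$ back to $s$ with mean reward $g_0$. A state* passes *$z$ if it emits the same observations as $s$ under $z$. Let*

- *$\mathrm{Left}(z)$ be the set of states reached under $z$ from passing states;*
- *$\mathrm{Safe}(z)$ be the set of passing states that $z$ returns to themselves with mean reward $g_0$.*

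*A* chain *is a sequence $z_1,\dots,z_j$ of routines at one state with $\mathrm{Left}(z_{i+1})\subseteq\mathrm{Safe}(z_i)$ for all $i<j$.*

Thus an uneventful execution of $z_{i+1}$ certifies that $z_i$ can be repeated without loss, until the next fault.

**Theorem 2 (Unrestricted transition faults).** *Under the assumptions of Theorem 1, suppose $F$ contains every transition fault.*

*(a) The number $k$ is the supremum of the lengths of chains.*

*(b) If some routine has $\mathrm{Left}(z)=\mathrm{Safe}(z)$, then $k=\infty$. Otherwise $k\le r-1$.*

*(c) Given $M$ and a rational $R$, deciding whether $k=\infty$ is PSPACE-complete.*

**The running example, revisited.** At state $0$ of Workshop$_k$, we have $\mathrm{Left}(a_j)=\{0,j,\dots,k\}$ and $\mathrm{Safe}(a_j)=\{0,j+1,\dots,k\}$. So $a_1,\dots,a_k$ is a chain. No routine contains `inspect`. If $a_j$ is the highest action in a routine, then state $j$ lies in Left but not in Safe. Since $r=k+1$, Theorem 2 shows that the loss is $\Theta(\epsilon^{k/(k+1)})$. Every finite $k$ occurs, and the bound $r-1$ is attained.

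**The role of hidden rewards.** Suppose $R$ depends only on the action and the observation. Raise any routine to a power whose partial map on passing states is idempotent. Then Left equals Safe, and the loss is $O(\epsilon)$. Fractional exponents thus require rewards on hidden states, which are the rewards that identification makes available. For instance, in the Espresso domain of Anonymous (2027), rewarding only `close` on a closed machine with a pod inside gives $k=1$.

Although the best exponent is hard to find, the worst-case exponent is easy to attain.

**Proposition 1 (A polynomial-time planner).** *Let $M$ be strongly connected with pairwise distinguishable states. There is a policy, computing each action in polynomial time, whose lower gain is at least $g_0-3r\sqrt{\bar\epsilon}$ whenever each step is faulty with probability at most $\bar\epsilon$.*

## 5 RELATED WORK

Square-root laws are classical for inspection and checkpointing (Barlow et al., 1963; Young, 1974) and for switching bandits (Garivier & Moulines, 2011). Proposition 1 is that familiar balance. Small-parameter asymptotics are well understood when states are visible (Bewley & Kohlberg, 1976; Abbad & Filar, 1992). A classification of rates in a similar spirit to ours is known for partial monitoring (Bartók et al., 2014), where the list of rates is finite. We know of no earlier classification for the small-noise value of POMDPs.

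Bonet (2009) studies noiseless deterministic POMDPs, and Bonet & Pearl (2002) introduce order-of-magnitude POMDPs. Quasipolynomial finite-horizon planners exist under observability or decodability assumptions (Golowich et al., 2023; Dobson et al., 2026), neither of which we make. Recent robustness results analyze fixed policies under observation perturbations (Kraske et al., 2026), or bound model error for discounted objectives (Caduri Kalif & Indelman, 2026).

Our main tool is the factorization forest theorem of Simon (1990a). Colcombet et al. (2014) used it to prove that max-plus automata have computable rational growth exponents, and we borrow their general strategy of reducing arbitrary words to nested iterations. Growth rates $n^{1/k}$ appear for distance automata in Simon (1990b). Exposure counts runs instead of optimizing over them, so those results do not directly apply. The function in Appendix B.5 is the mixed-integer rounding function (Nemhauser & Wolsey, 1990).

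## 6 CONCLUSION

For the deterministic POMDPs that Anonymous (2027) identifies, noise of rate $\epsilon$ costs $\Theta(\epsilon^{k/(k+1)})$ or $O(\epsilon)$. Once the machine is known, it and the noise level suffice to plan at the minimax rate for every reward.

Theorem 1 is asymptotic for a fixed machine. We do not claim that its constants, or the computation of $k$, are polynomial in $r$. Whether the same exponents govern POMDPs whose noiseless limit is stochastic remains open.

## REPRODUCIBILITY STATEMENT

There are no experiments. The appendices contain complete proofs and state the outside results they use.

## REFERENCES

M. Abbad and J. Filar. Perturbation and stability theory for Markov control problems. *IEEE Transactions on Automatic Control*, 37, 1992.

Anonymous. Counterfactuals without resets: Identifying POMDPs. Under review at ICLR, 2027.

R. Barlow, L. Hunter, and F. Proschan. Optimum checking procedures. *Journal of SIAM*, 11, 1963.

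G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: Classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39, 2014.

T. Bewley and E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research*, 1, 1976.

B. Bonet. Deterministic POMDPs revisited. In *UAI*, 2009.

B. Bonet and J. Pearl. Qualitative MDPs and POMDPs: An order-of-magnitude approximation. In *UAI*, 2002.

E. Caduri Kalif and V. Indelman. Online planning for continuous robust POMDPs with formal guarantees. arXiv:2612.05173, 2026.

T. Colcombet, L. Daviaud, and F. Zuleger. Size-change abstraction and max-plus automata. In *MFCS*, 2014.

O. Dobson, V. Jog, and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.

A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. In *ALT*, 2011.

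N. Golowich, A. Moitra, and D. Rohatgi. Planning and learning in partially observable systems via filter stability. In *STOC*, 2023.

R. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics*, 23, 1978.

D. Kozen. Lower bounds for natural proof systems. In *FOCS*, 1977.

B. Kraske, Q. H. Ho, F. Rossi, M. Lahijanian, and Z. Sunberg. Robustness analysis of POMDP policies to observation perturbations. arXiv:2604.21256, 2026.

O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147, 2003.

E. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, 1956.

G. Nemhauser and L. Wolsey. A recursive procedure to generate all cuts for 0–1 mixed integer programs. *Mathematical Programming*, 46, 1990.

S. Shaw, T. Manderson, C. Kessens, and N. Roy. Toward learning POMDPs beyond full-rank actions and state observability. arXiv:2601.18930, 2026.

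I. Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72, 1990a.

I. Simon. The nondeterministic complexity of a finite automaton. In *Mots*, Hermès, 1990b.

J. Young. A first order approximation to the optimum checkpoint interval. *Communications of the ACM*, 17, 1974.

## A Reduction to Schedules

The difference $g_0-R(s,a)-c(s,a)=v(f(s,a))-v(s)$ telescopes along a trajectory, except at faults. Each fault changes the sum by at most $r$. Hence, for every policy, the long-run average of $g_0-R$ and the long-run average cost differ by at most $r\bar\epsilon$. In particular,
$$\text{every upper gain is at most } g_0+r\bar\epsilon. \tag{2}$$

**Lemma 1 (Following a schedule).** *Let $w$ attain $T(2\bar\epsilon)$. For small $\epsilon$, Algorithm 1 has lower gain at least $g_0-O(1/|w|)$ in every $(F,\epsilon)$-corruption.*

*Proof.* Condition on everything before a round. Steps 1 and 2 cost $O(1)$.

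A fault occurs during those steps with probability at most $r^2\bar\epsilon$. A fault outside $F$ occurs during step 3 with probability at most $|w|\epsilon\bar\epsilon$. In either case the round costs $O(|w|)$. Since $|w|\le1/(2\bar\epsilon)$, these cases contribute $O(1)$ in expectation.

Otherwise step 3 starts at $s_1$, and each costly position forms a harmful tuple with the preceding fault positions. Any $d$ given positions are all faulty with probability at most $\bar\epsilon^d$. This case contributes $O(\Phi_{\bar\epsilon}(w))=O(1)$.

With probability at least $1-\bar\epsilon(r^2+|w|)\ge1/4$, the round has no fault and lasts at least $|w|$ steps. So the expected number of rounds begun in $t$ steps is at most $4(t/|w|+1)$. The average cost is therefore $O(1/|w|)$, and so is $r\bar\epsilon$. □

**Lemma 2 (No policy does better).** *Let $\ell=T(\epsilon/\beta)+1$, and suppose $\ell\le1/(2\bar\epsilon)$. Let $c_{\min}$ be the smallest positive cost. In a full $(F,\epsilon)$-corruption, every upper gain is at most $g_0-c_{\min}/(2\ell)+r\bar\epsilon$.*

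*Proof.* Divide time into windows of length $\ell$. At the start of a window, condition on the past, the hidden state, and the policy's random seed. The policy is now a deterministic function of the observations in the window. Let $w$ be the path it follows if no fault occurs, and note that $(1-\bar\epsilon)^\ell\ge1/2$.

If $w$ has a costly edge, the window has expected cost at least $c_{\min}/2$.

Otherwise $w$ is a schedule, and $\Phi_{\epsilon/\beta}(w)>1$ by the choice of $\ell$. Choose a witnessing run for each harmful tuple $t_0<\dots<t_d$. Before $t_d$ this run emits the expected observations, so the policy plays the actions of $w$ through step $t_d$. The environment follows the run up to that step with probability at least $(\epsilon/\beta)^d/2$. For a fixed $t_d$, different tuples prescribe different fault positions and hence disjoint events. The expected cost is thus at least $c_{\min}\Phi_{\epsilon/\beta}(w)/2\ge c_{\min}/2$. □

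## B The Longest Schedule of Bounded Exposure

### B.1 Schemes and Instances

For a schedule $u$, let $Q(u)$ be the relation on $\mathcal S\cup\{\bot\}$ given by runs with no event. Let $E(u)$ be the relation given by runs with exactly one event. Define the *value*
$$h(u)=(\text{first state of }u,\ \text{last state of }u,\ Q(u),\ E(u)).$$
A word of zero-cost edges that is not a path has value $0$. We have $Q(uu')=Q(u)Q(u')$ and $E(uu')=E(u)Q(u')\cup Q(u)E(u')$. So $h$ is a morphism onto a finite semigroup $\Gamma$.

The factorization forest theorem (Simon, 1990a) states that every nonempty word has a factorization tree of height at most $D_0=9|\Gamma|$ with the following property. Its leaves are letters, and each internal node either has two children or has children that all share one idempotent value.

A *scheme* of depth $D\le D_0$ is a list $e_0,p_1,q_1,\dots,p_D,q_D\in\Gamma$. Writing $e_l=p_le_{l-1}q_l$, we require $e_D\neq0$ and
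$$e_{l-1}^2=e_{l-1},\qquad p_le_{l-1}=p_l,\qquad e_{l-1}q_l=q_l\qquad(1\le l\le D), \tag{3}$$
$$e_lp_l=p_l,\qquad q_le_l=q_l\qquad(1\le l<D). \tag{4}$$
There are finitely many schemes.

An *instance* of a scheme is a word cut into nonempty *pieces* and arranged as a tree.

- A level-0 node, or *leaf*, is one piece of value $e_0$.
- A level-$l$ node consists of an opening piece of value $p_l$, one or more level-$(l-1)$ nodes, and a closing piece of value $q_l$.
- The whole word is a level-$D$ node.

A level-$l$ node has value $e_l$, so every instance is a schedule. Each piece belongs to one node and takes that node's level. Its *symbol* records the level and whether it is a leaf, opening or closing piece.

### B.2 Shapes and the Linear Program

Two pieces are *separated* if they are not neighbors and their nodes are disjoint. Their *junction* is the level of the lowest node containing both.

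**Lemma 3 (Values between pieces).** *In an instance, the value of the word strictly between two separated pieces depends only on the scheme, their symbols, and their junction. The value of the prefix before a piece of level below $D$ depends only on the scheme and its symbol.*

*Proof.* Let the junction be $l$. The word between the pieces consists of unmatched closing pieces, then unmatched opening pieces, interspersed with sequences of complete sibling nodes. The list of unmatched symbols is determined by the two given symbols and $l$.

A sibling sequence at level $j<l-1$ is followed by an unmatched $q_{j+1}$ or preceded by an unmatched $p_{j+1}$. By (3), deleting it preserves the value. The sibling sequence at level $l-1$ can be deleted by (4) if an unmatched $q_{l-1}$ or $p_{l-1}$ is present. If neither is present, this sequence is the entire word between the pieces. It is nonempty because they are not neighbors, so its value is $e_{l-1}$.

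In a prefix, every sibling sequence follows an unmatched opening piece, and (3) applies. □

A *shape* is a sequence $(\sigma_0,l_1,\sigma_1,\dots,l_d,\sigma_d)$ with $d\ge1$. Here $\sigma_a$ is a symbol of level $i_a$, and $\max(i_{a-1},i_a)<l_a\le D$. An increasing tuple of pieces has this shape if its symbols are the $\sigma_a$, and its consecutive pieces are separated with junctions $l_a$.

Consider whether some run from the first state to $\bot$ has one event in each of these pieces and none elsewhere. This is decided by composing the relations $E$ of the pieces with the relations $Q$ of the prefix and the gaps. By Lemma 3, the answer depends only on the scheme and the shape. If it is yes, call the shape *harmful*.

**Definition 4 (The number $k$).** *A real number $N$ is* feasible *if, for some scheme, there are $0=y_0\le y_1\le\dots\le y_D=N$ satisfying (1) for every harmful shape. Let $k$ be the supremum of the feasible $N$.*

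**Lemma 4 (Basic properties).** *We have $k\ge1$, and every finite $N\in[0,k]$ is feasible. For rational $R$, the number $k$ is computable.*

*Proof.* Some power of a zero-cost cycle has an idempotent value $e$. The scheme $e_0=p_1=q_1=e$ makes $N=1$ feasible, since $d\ge1$ in (1). Scaling $y$ by a factor in $[0,1]$ preserves (1). A finite supremum is attained, because the constraints are closed and there are finitely many schemes.

Suppose a run witnessing a harmful shape has the same symbol and the same resulting state at two events. Cutting out the part between them gives a shorter harmful shape. Its inequality implies the original one, since only nonnegative terms were removed. Thus shapes with $d\le r(2D+1)$ suffice, and $k$ is the largest value of finitely many explicit linear programs. □

### B.3 Building Long Schedules

**Lemma 5 (Construction).** *If $N\ge1$ is feasible, there is $C$ such that for every $\rho\ge1$ some schedule satisfies*
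$$\rho^N\le|w|\le C\rho^N,\qquad H_d(w)\le(C\rho^{N+1})^d\quad\text{for all } d\ge1.$$
*Consequently $T(\epsilon)=\Omega(\epsilon^{-N/(N+1)})$. If $k=\infty$, then $T(\epsilon)=\Omega(1/\epsilon)$.*

*Proof.* Fix one word for each symbol of the scheme. Give every level-$l$ node $\lceil\rho^{y_l-y_{l-1}}\rceil$ children. Such a node has $L_l\in[\rho^{y_l},2^D\rho^{y_l}]$ leaves, which gives the bounds on $|w|$. Below, $C$ is a constant independent of $\rho$ and $d$ that may grow from line to line.

Only $O(|w|)$ pairs of positions fail to lie in separated pieces. Indeed, each piece has two neighbors, and its node has at most $D$ ancestors. Hence at most $(C\rho^N)^d$ tuples contain such a consecutive pair.

Every other harmful tuple lies in a tuple of pieces with a harmful shape. Choosing the pieces from left to right, the number of piece tuples of that shape is at most
$$\frac{L_D}{L_{i_0}}\prod_{a=1}^d\frac{L_{l_a}}{L_{i_a}}\ \le\ C^d\rho^{\,N+\sum y_{l_a}-\sum y_{i_a}}\ \le\ C^d\rho^{\,d(N+1)}, \tag{5}$$
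where the last step is (1). There are at most $C^d$ shapes, and at most $C^d$ ways to choose positions within given pieces. This proves the bound on $H_d$. Taking $\rho^{N+1}=1/(2C\epsilon)$ gives $\Phi_\epsilon(w)\le1$ and $|w|\le1/\epsilon$.

If $k=\infty$, one scheme admits arbitrarily large $N$. A limit point of the vectors $y/N$ satisfies every inequality (1) with $N=1$ and with the leading term $d$ deleted. For this vector, the last bound in (5) becomes $C^d\rho^d$. So $H_d(w)\le(C\rho)^d$, and we take $\rho=1/(2C\epsilon)$. □

### B.4 Finding Nested Loops in an Arbitrary Schedule

**Lemma 6 (Extraction).** *For every $\theta\in(0,1)$ and every integer $\chi\ge1$, there is $\gamma>0$ with the following property. Given any coloring of the positive integers with $\chi$ colors, every schedule $w$ can be parsed as an instance of some scheme so that:*

1. *there are at least $\gamma|w|$ leaves;*
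2. *no child holds more than a $\theta$ fraction of its parent's leaves;*
3. *nodes of the same level have leaf counts of the same color.*

*Proof.* We induct on the height $j$ of a factorization tree of $w$, obtaining depth at most $j$ and a constant $\gamma_j$. A single letter is a leaf, so $\gamma_0=1$.

A parsing of a factor of $w$ extends to $w$ by *absorption*: attach everything on its left to its first piece, and everything on its right to its last piece. This preserves (3), (4) and all leaf counts. If the root has two children, we parse the longer one and absorb the other.

Now let $w=u_1\cdots u_t$, where all $u_i$ have the idempotent value $e$. Parse each $u_i$ by induction. Group them by their scheme, the colors of all their levels, and $i\bmod3$. The number of groups is at most a constant $K$. Some group therefore has $L\ge\gamma_{j-1}|w|/K$ leaves in total. If one member has more than $\theta L/4$ leaves, keep that member and absorb the rest.

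Otherwise, remove from the group any of $u_1,u_2,u_{t-1},u_t$. At most two members are removed, so at least $L/2$ leaves remain. No member holds more than a $\theta$ fraction of them. At least two nonmembers lie between consecutive members, and also at each end.

Make $u_1$ and $u_t$ the opening and closing pieces of a new root. Let the members absorb all other nonmembers, each taking at least one on each side. Every member still has value $e$. If it is not a leaf, its outer pieces change in value from $p,q$ to $ep,qe$, and so satisfy (4). The new root's pieces have value $e$, and so satisfy (3). The members still share a scheme and colors, so this is the required instance. □

**Lemma 7 (Every shape is plentiful).** *Fix $j\ge1$. Consider an instance with $L$ leaves that satisfies property 2 with $\theta=1/(3(j+1)^2)$. Suppose its level-$l$ nodes have between $L_l^-$ and $L_l^+$ leaves. Then each shape with $d\le j$ is the shape of at least*
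$$(2(j+1)!)^{-j}\;L\;\frac{\prod_{a=1}^dL^-_{l_a}}{\prod_{a=0}^dL^+_{i_a}}$$
*tuples of pieces.*

*Proof.* Send the indices $0,\dots,d$ down the tree at random, starting as one group at the root. A group at a level-$l$ node splits between $a-1$ and $a$ whenever $l_a=l$. Each resulting group independently picks a child, with probability proportional to its leaf count.

Call the outcome *ordered* if, at every split, the chosen children are increasing and pairwise nonadjacent. Two picks are equal or adjacent with probability at most $3\theta$. With at most $j+1$ picks, no such pair occurs with probability at least $1/2$. By symmetry, each split is ordered with conditional probability at least $1/(2(j+1)!)$. There are at most $j$ splits, so the outcome is ordered with probability at least $(2(j+1)!)^{-j}$.

The probability of a particular outcome telescopes to $1/(L\prod_{a=1}^d n_a)$. Here $n_a\ge L^-_{l_a}$ is the leaf count of the node at which $a-1$ and $a$ split. Hence there are at least $(2(j+1)!)^{-j}L\prod_a L^-_{l_a}$ ordered tuples of leaves.

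Replace the $a$th leaf by the piece with symbol $\sigma_a$ in its level-$i_a$ ancestor. The result has the required shape, and it arises from at most $\prod_aL^+_{i_a}$ tuples of leaves. □

### B.5 Rounding Up

**Lemma 8 (The rounding function).** *Let $N=j+\tau$, with $j$ an integer and $0<\tau\le1$. Writing $\{x\}$ for the fractional part, define*
$$\varphi(x)=\lfloor x\rfloor+\min\{1,\{x\}/\tau\}.$$
*Then $\varphi$ is nondecreasing, $(1/\tau)$-Lipschitz and subadditive. It fixes the integers and satisfies $\varphi(x)+\varphi(N-x)=j+1$.*

*Proof.* The function is continuous, has slopes $0$ and $1/\tau$, and satisfies $\varphi(x+1)=\varphi(x)+1$. It therefore suffices to consider $x,x'\in[0,1)$.

If $x+x'<1$, subadditivity follows from concavity on $[0,1]$. Otherwise $\varphi(x+x')=1+\varphi(x+x'-1)$. If $x\ge\tau$, this is at most $1+\varphi(x')=\varphi(x)+\varphi(x')$, and the case $x'\ge\tau$ is symmetric. If both are below $\tau$, it is at most $1+(x+x'-1)/\tau\le(x+x')/\tau$.

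For the last identity, $x\le\tau$ gives $x/\tau+j+(\tau-x)/\tau=j+1$. If $x>\tau$, then $\varphi(x)=1$ and $\varphi(N-x)=j$. □

**Lemma 9 (The gap).** *Let $j\ge1$ be an integer. If $T(\epsilon)\,\epsilon^{j/(j+1)}$ is unbounded as $\epsilon\to0$, then $j+1$ is feasible.*

*Proof.* Take a sequence $\epsilon\to0$ and schedules $w$ of lengths $T$, with $\Phi_\epsilon(w)\le1$ and
$$\omega:=T^{j+1}\epsilon^j\to\infty.$$
Passing to a prefix cannot increase exposure. We may therefore also assume $T\le\epsilon^{-(j+1)/(j+2)}$, while keeping $\omega\to\infty$.

Put $\rho=1/(\epsilon T)$. Then $T=\omega\rho^j$ and $\omega\le\rho$. With $\tau=\log_\rho\omega\in(0,1]$ and $N=j+\tau$, we have
$$T=\rho^N,\qquad \epsilon=\rho^{-(N+1)}.$$
Let $\varphi$ be as in Lemma 8. For any constant $C>1$, shifting its argument by $\log_\rho C$ changes its value by at most
$$\frac{\log_\rho C}{\tau}=\frac{\log C}{\log\omega}\longrightarrow0. \tag{6}$$

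Fix $\eta>0$. Color each integer $x\le T$ by $\lfloor\varphi(\log_\rho x)/\eta\rfloor$, and give larger integers one further color. Since $\varphi(N)=j+1$, the number of colors is bounded along the sequence. Apply Lemma 6 with the $\theta$ of Lemma 7, and pass to a subsequence on which the scheme is constant. Its depth $D$ is positive, because the number of leaves tends to infinity.

Let $\rho^{x_l^-}$ and $\rho^{x_l^+}$ be the smallest and largest leaf counts at level $l$, and set $y_l=\varphi(x_l^+)$. Then $0=y_0\le\dots\le y_D$. Property 3 gives $\varphi(x_l^-)\ge y_l-\eta$. Property 1 and (6) give $y_D\to j+1$.

Consider a harmful shape with $d\le j$. Different piece tuples of this shape contain different harmful tuples of positions. Combining Lemma 7 with $\epsilon^dH_d(w)\le1$ and taking logarithms gives
$$d+\sum_{a=0}^dx^+_{i_a}+\sum_{a=1}^d(N-x^-_{l_a})\ \ge\ N-\log_\rho C,$$
where $C$ is constant along the sequence. Apply $\varphi$ to both sides. By Lemma 8 and (6),
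$$d+\sum_{a=0}^dy_{i_a}+\sum_{a=1}^d(j+1-y_{l_a})\ \ge\ j+1-j\eta-o(1).$$

A limit point of $y$ thus has $y_D=j+1$ and satisfies (1), with $N=j+1$, up to an error $j\eta$. Shapes with $d\ge j+1$ satisfy it automatically. Finally let $\eta\to0$ along a sequence that yields the same scheme, and take a limit point again. □

### B.6 Composing the Main Result

*Proof of Theorem 1.* Take $k$ from Definition 4. It is computable by Lemma 4.

If $k=\infty$, Lemmas 5 and 1 give (a), and (2) gives (b).

Suppose $k<\infty$, and let $j=\lfloor k\rfloor\ge1$. Since $j+1$ is not feasible, Lemma 9 gives $T(\epsilon)=O(\epsilon^{-j/(j+1)})$. Since $k$ is feasible, Lemma 5 gives $T(\epsilon)=\Omega(\epsilon^{-k/(k+1)})$. These bounds force $k=j$. So $k$ is an integer, and
$$T(\epsilon)=\Theta(\epsilon^{-k/(k+1)}). \tag{7}$$
Lemma 1 now gives (a). For small $\epsilon$, (7) verifies the hypothesis of Lemma 2 and shows that $r\bar\epsilon=o(1/\ell)$. This gives (b). □

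The proof of Lemma 1 uses only the length and exposure bounds on $w$. So the nested loops of Lemma 5 can serve as the schedule.

## C Proofs for Unknown Noise

Assume that $F$ contains every transition fault. For a position $t$ of a schedule, let its *age* $A_t$ be the number of harmful pairs $(t',t)$. Thus $H_1=\sum_tA_t$.

Suppose some state, placed before step $t'$, makes only quiet moves and then pays at step $t$. It never coincides with the intended state, since otherwise it would never pay. A transition fault can therefore join its run after any step in $[t',t-1]$, and so
$$A_t\ge t-t'. \tag{8}$$
For the same reason, the last two positions of any harmful tuple form a harmful pair. Hence $H_d\le H_1|w|^{d-1}$, and
$$\Phi_\epsilon(w)\le2\epsilon H_1(w)\qquad\text{if }|w|\le1/(2\epsilon). \tag{9}$$
We also use that $s\in\mathrm{Safe}(z)\subseteq\mathrm{Left}(z)$ for every routine $z$ at $s$.

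### C.1 Chains Give Schedules

**Lemma 10.** *If there is a chain of length $j$, then $k\ge j$.*

*Proof.* For an integer $\rho\ge1$, set $W_1=z_1^\rho$ and $W_{i+1}=(z_{i+1}W_i)^\rho$. The schedule $W_j$ has length $\Theta(\rho^j)$ and contains $\rho^{j-i+1}$ copies of $z_i$.

A run that crosses $z_{i+1}$ quietly ends in $\mathrm{Left}(z_{i+1})$. This set is contained in $\mathrm{Safe}(z_{i'})$ for every $i'\le i$. So the run cannot pay in the following $W_i$ without another fault. Positions in a copy of $z_i$ therefore have age $O(\rho^i)$. For $i=j$, the same bound follows from the total length.

It follows that $H_1(W_j)=O(\rho^{j+1})$. Take $\rho$ to be a small constant times $\epsilon^{-1/(j+1)}$, rounded down. Then (9) gives $T(\epsilon)=\Omega(\epsilon^{-j/(j+1)})$, and (7) rules out $k<j$. □

### C.2 Schedules Give Chains

**Lemma 11.** *If $k\ge j\ge1$, there is a chain of length $j$.*

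*Proof.* Lemmas 4 and 5 give schedules with $|w|\ge\rho^j$ and $H_1(w)\le\mu|w|$, for a positive integer $\mu=O(\rho)$. Put
$$K=r(r+1)^r+1,\qquad B=2^{j+1}\mu,\qquad b_1=K,\qquad b_{i+1}=2K(B+1)\,b_i.$$
Since $b_j=O(\rho^{j-1})$, we have $b_j\le|w|$ for large $\rho$. Keep the longest prefix whose length is a multiple of $b_j$. For each $i\le j$, divide it into *$i$-blocks* of length $b_i$.

Call an $i$-block *calm* if all its positions have age at most $Bb_i$. There are at least $|w|/(2b_i)$ blocks, and at most $\mu|w|/(Bb_i)$ are not calm. The fraction that are not calm is thus at most $2^{-j}$.

For a position $t$ in a block, its *record* consists of the intended state before step $t$ and the partial map of quiet moves from the start of the block to that point. There are fewer than $K$ possible records. If $t<t'$ have the same record, then the factor from $t$ to $t'-1$ is a routine. Every state in the image of the recorded map passes this routine and is fixed by it.

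Call an $i$-block *good* if it contains a factor of this kind that is the last routine of a chain of length $i$. Every 1-block is good, by pigeonhole.

We claim that an $(i+1)$-block is good if at least half of its $i$-blocks are good and calm. Some residue class modulo $B+1$ then contains $K$ such $i$-blocks. Consider the starting positions of their routines. Two of them, $t<t'$, have the same record in the $(i+1)$-block, and $t'-t>Bb_i$. Let $z_{i+1}$ be the factor from $t$ to $t'-1$. Let $z_1,\dots,z_i$ be the chain whose last routine starts at $t'$.

Any $x\in\mathrm{Left}(z_{i+1})$ is reached by quiet moves from $t$ to $t'$. In particular it is reached quietly from the start of the $i$-block containing $t'$. So $x$ passes $z_i$ and is fixed by it. If it paid during $z_i$, then (8) would give an age above $Bb_i$ in a calm block. Hence $x\in\mathrm{Safe}(z_i)$, which proves the claim.

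Let $u_i$ be the fraction of $i$-blocks that are not good. We have $u_1=0$, and Markov's inequality gives $u_{i+1}\le2(u_i+2^{-j})$. Thus $u_j\le(2^j-2)2^{-j}<1$, so some $j$-block is good. □

### C.3 Proof of Theorem 2

Part (a) is Lemmas 10 and 11.

For (b), a routine with $\mathrm{Left}(z)=\mathrm{Safe}(z)$ can be repeated to form arbitrarily long chains. If there is no such routine, the sets $\mathrm{Left}(z_i)$ decrease strictly along a chain, and each has at least two elements. A chain then has length at most $r-1$.

For membership in PSPACE in (c), guess a state and a routine at it, one action at a time. Maintain the partial map on passing states and, for each starting state, whether it has incurred a cost. This takes polynomial space and determines Left and Safe. Nondeterministic polynomial space equals PSPACE.

For hardness, we reduce from deciding whether a list of complete deterministic finite automata accepts a common word, which is PSPACE-complete (Kozen, 1977). Take the disjoint union of their states and add two states, $0$ and $\dagger$. The actions are as follows.

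- Each input letter advances the automata and fixes $0$ and $\dagger$. It earns $0$ at $\dagger$ and $1$ elsewhere.
- The action $\#$ sends each automaton to its initial state, and sends $0$ and $\dagger$ to $0$. It earns $0$ at rejecting automaton states and $1$ elsewhere.
- The action `inspect` earns $0$, emits the state, and advances along a fixed cyclic order of all states.

Letters and $\#$ emit a blank. The machine is strongly connected, its states are distinguishable, and $g_0=1$.

If every automaton accepts $u$, consider the routine $u\#$ at $0$. Its sets Left and Safe both consist of $0$ and the initial states, so $k=\infty$.

Conversely, suppose $\mathrm{Left}(z)=\mathrm{Safe}(z)$. The routine $z$ contains no `inspect`. It must contain $\#$, since otherwise $\dagger$ would lie in Left but not in Safe. Let $u$ be the part of $z$ before its first $\#$, and $u'$ the part after its last. In each automaton, the state reached on $u'$ lies in Left and is therefore safe. Hence every automaton accepts $u'u$. □

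### C.4 Proof of Proposition 1

We may assume $r\sqrt{\bar\epsilon}\le1/3$, since the bound is trivial otherwise. A simple cycle of maximum mean reward can be found in polynomial time (Karp, 1978). Separating sequences can be found by breadth-first search on pairs of states.

Use rounds of fixed length $\ell=\lceil r/\sqrt{\bar\epsilon}\rceil\ge r^2$. In each round, perform steps 1 and 2 of Algorithm 1 to reach the cycle, and then follow it until the round ends. A round without faults earns at least $g_0\ell-r^2$. A round contains a fault with probability at most $\bar\epsilon\ell$. The loss per step is therefore at most
$$r^2/\ell+\bar\epsilon\ell\ \le\ 2r\sqrt{\bar\epsilon}+\bar\epsilon\ \le\ 3r\sqrt{\bar\epsilon}.\qquad\square$$
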